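# Hardness of approximate M₂-representability of binary VCSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai, Iwamasa, Murota, and Živný gave a polynomial-time test for whether a finite-valued binary VCSP instance is a sum of two quadratic M-convex functions. We show that estimating the distance to this class is hard, already on the Boolean domain. Consider instances with $r$ Boolean variables and quadratic coefficients in $[-1,1]$, and measure distance by the largest difference of function values. For every fixed $\varepsilon>0$, it is NP-hard to distinguish distance at most $1$ from distance at least $r^{1-\varepsilon}$. If the two summands may be arbitrary M-convex functions, it is NP-hard to distinguish distance at most $1$ from distance at least $r^{2-\varepsilon}$. The exponent $2$ is best possible, since the distance never exceeds $r^2/8$.

We also prove a representation theorem for the instances obtained from a fixed positive definite form by replacing each variable with a sum of $N$ Boolean variables. As $N$ grows, their distance to the sums of two M-convex functions is bounded if the form is the impedance of a resistor network, and is $\Omega(r^2)$ otherwise. Finally, we give instances at distance at most $2$ for arbitrary summands and at distance $\Omega(r^2)$ for quadratic ones.

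## 1 Introduction

In a *binary valued constraint satisfaction problem (binary VCSP)* one minimizes a sum of cost functions of one or two variables. The problem is NP-hard, so one looks for tractable classes that can also be recognized efficiently. Cooper and Živný [3] found such a class, defined by the joint winner property. Iwamasa, Murota, and Živný [8] traced its tractability to M-convex intersection. Hirai, Iwamasa, Murota, and Živný [5] then showed how to find two quadratic M-convex summands whenever they exist. Their algorithm depends on exact equalities among the costs. We ask what remains of it when these equalities hold only approximately.

A function $f:\{0,1\}^n\to\mathbf R\cup\{+\infty\}$, not identically $+\infty$, is *M-convex* if, whenever $f(x)$ and $f(y)$ are finite and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
$$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$
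A sum of two M-convex functions can be minimized in polynomial time when both summands can be evaluated [11].

Our lower bounds need only Boolean variables. An *instance* is therefore a function
$$F(x)=\sum_{i<j}J_{ij}x_ix_j+(\text{an affine function of }x)\qquad(x\in\{0,1\}^r).$$
We call the $J_{ij}$ its *couplings*, and call $F$ *normalized* if all $|J_{ij}|\le1$. The *lift* of any function $F':\{0,1\}^r\to\mathbf R$ is the function on $\{0,1\}^{2r}$ with value $F'(x)$ at $(x,\mathbf 1-x)$ and $+\infty$ elsewhere. As in [5], $F'$ is *M₂-representable* if its lift is a sum of two M-convex functions. It is *quadratic M₂-representable* if, on the vectors with $r$ ones, both summands can be taken to be quadratic polynomials, with $+\infty$ allowed as a quadratic coefficient. The latter property can be tested in $O(r^4)$ time [5, Theorem 1.1].

Define
$$\operatorname{dist}(F):=\inf_{F'}\max_x|F(x)-F'(x)|,$$
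where $F'$ ranges over all M₂-representable functions, of any degree. Define $\operatorname{dist}_Q(F)$ in the same way with quadratic M₂-representable $F'$. These numbers measure how well M-convex intersection can model $F$: if $F'$ is within $D$ of $F$, then a minimizer of $F'$ is optimal for $F$ up to $2D$. Both classes contain $0$ and are closed under positive scaling and addition of affine functions. Since $x_ix_j$ is within $1/4$ of an affine function, every normalized instance satisfies
$$\operatorname{dist}(F)\le\operatorname{dist}_Q(F)\le r^2/8.\tag{1.1}$$

We study the following problem, for each of the two distances.

**Approximate M₂-Representability**

**Given:** A normalized instance $F$ with rational coefficients.

**Problem:** Estimate $\operatorname{dist}(F)$, or estimate $\operatorname{dist}_Q(F)$.

Our main results are two lower bounds.

**Theorem 1.1.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish normalized instances with $\operatorname{dist}(F)\le1$ from those with $\operatorname{dist}(F)\ge r^{2-\varepsilon}$.*

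**Theorem 1.2.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a normalized instance $F$.*

1. *$\operatorname{dist}_Q(F)\le1$, and $F$ can be made quadratic M₂-representable by changing at most $r^\varepsilon$ couplings.*
2. *$\operatorname{dist}_Q(F)\ge r^{1-\varepsilon}$, and at least $r^{1-\varepsilon}$ couplings must be changed to make $F$ quadratic M₂-representable.*

**Corollary 1.3.** *Unless P = NP, for no fixed $\varepsilon>0$ can $\operatorname{dist}$ be approximated in polynomial time within a factor $r^{2-\varepsilon}$, or $\operatorname{dist}_Q$ within a factor $r^{1-\varepsilon}$.*

By (1.1), the exponent $2$ in Theorem 1.1 cannot be increased. We do not know whether the exponent $1$ in Theorem 1.2 is optimal. Both theorems concern representation, and we do not claim that the constructed instances are hard to minimize.

**Overview.** We begin with an example. Divide $r=4N$ variables into four groups of size $N$, let $z_p$ be the sum of the variables in group $p$, and put
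$$F(x)=\frac14\sum_{p=1}^4z_p^2-\frac1{32}\Big(\sum_{p=1}^4z_p\Big)^2.\tag{1.2}$$
This is the minimum of $\frac12\sum\xi_{pp'}^2$ over real $4\times4$ matrices $\xi$ whose $p$th row and $p$th column both sum to $z_p$. Requiring $\xi$ to be integral changes the minimum by at most $2$ and yields an M₂-representable function. Quadratic summands can only express overlaps of paths in a tree, and on (1.2) they improve on an affine function by at most a constant factor.

**Theorem 1.4.** *The normalized instances (1.2) satisfy $\operatorname{dist}(F)\le2$ and $\operatorname{dist}_Q(F)=\Omega(r^2)$.*

The example comes from the resistor network $K_{4,4}$. Section 2 shows that, among positive definite forms in the group sums, exactly those coming from resistor networks stay close to M₂-representable functions. The main difficulty is that arbitrary M-convex summands need not be symmetric in the variables of a group, nor come from any network. We use submodularity of their conjugates to merge each group into a single variable at small cost. In Section 3 we encode a 2-coloring of a hypergraph by the end at which each of several resistors is attached to a common node, which gives Theorem 1.1. Section 4 works directly with paths in trees and proves Theorems 1.2 and 1.4.

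**Related works.**

- Iwamasa [7] proved that testing M-convexity of one quadratic function is co-NP-complete when infinite coefficients are allowed, and is polynomial under a regularity assumption. Our instances are finite-valued.
- Finite quadratic M-convex functions correspond to tree metrics [6, 7]. Tree metrics can be fitted within a constant factor for the largest entrywise error [1], the total error [2], and the number of changed entries [9]. Theorem 1.2 shows that the last result has no analogue for the class of [5].
- Golumbic and Jamison [4] proved that recognizing edge intersection graphs of paths in a tree is NP-complete. Their input only records which paths overlap. Ours gives the signed lengths of the overlaps, for which the exact problem is polynomial by [5].
- The relation between electrical networks and M-/L-convexity is developed in [11, Chapter 2]. Realizing a matrix by resistors is a classical topic; see [15]. The four-resistor correction at the end of Lemma 3.1 is the bridge classically used for diagonally dominant admittance matrices [13]. The maximum principle in Lemma 2.5 follows the lattice argument of Topkis [14].

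**Notation.** We write $[m]=\{1,\dots,m\}$, $\chi_i$ for a unit vector, and $\mathbf 1$ for the all-one vector. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. A scalar used in place of a vector denotes the constant vector. A function $G$ is *submodular* if $G(\pi\vee\pi')+G(\pi\wedge\pi')\le G(\pi)+G(\pi')$.

## 2 Representation of nearly M₂-convex functions

### 2.1 Representation theorem

Let $Z$ be a symmetric positive definite $m\times m$ matrix. Put $q(y)=\frac12y^\top Zy$ and $q^*(v)=\frac12v^\top Z^{-1}v$. The *$N$-fold blow-up* of $Z$ is the instance
$$F_{Z,N}(x):=q(z),\qquad z_p:=\sum_{i\in[N]}x_{p,i}\quad(p\in[m]),$$
which has $r=mN$ variables.

A *network* is a finite connected graph with conductances $g_e>0$ and $m$ ordered pairs of nodes $(a_p,b_p)$, called *ports*. The nodes $a_p,b_p$ are the *terminals* of port $p$; different ports may share nodes. For a potential $\pi$ on the nodes, define the port voltages and the dissipation by
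$$(\partial\pi)_p:=\pi(a_p)-\pi(b_p),\qquad \mathcal D(\pi):=\sum_{e=jk}g_e(\pi(j)-\pi(k))^2.$$
The network *realizes* $Z$, and $Z$ is *resistive*, if
$$\min\{\mathcal D(\pi)\mid\partial\pi=v\}=v^\top Z^{-1}v\qquad(v\in\mathbf R^m).\tag{2.1}$$

**Theorem 2.1.** *For a symmetric positive definite matrix $Z$, the following are equivalent.*

1. *$Z$ is resistive.*
2. *$\operatorname{dist}(F_{Z,N})$ is bounded as $N\to\infty$.*
3. *$\liminf_{N\to\infty}\operatorname{dist}(F_{Z,N})/N^2=0$.*

The implication (2)⇒(3) is trivial, and (3)⇒(1) is proved in Sections 2.2–2.4. The next lemma gives (1)⇒(2).

**Lemma 2.2.** *If a network with conductances $g_e$ realizes $Z$, then $\operatorname{dist}(F_{Z,N})\le\sum_e1/(8g_e)$ for all $N$.*

*Proof.* Orient the edges arbitrarily and allow flows of either sign. By (2.1) and quadratic programming duality, $q(z)$ is the least cost $\sum_e\xi_e^2/(2g_e)$ of a real flow with supply $z_p$ at $a_p$ and $-z_p$ at $b_p$ for all $p$. Supplies at the same node are added.

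Let $f_1(x,x')$ be the least cost of an integer flow with supply $x_{p,i}$ at $a_p$ and $x'_{p,i}-1$ at $b_p$ for all $(p,i)$. The optimal value of an integer flow problem with separable convex costs is an M-convex function of the supplies [11, Section 2.2]. To apply this to $f_1$, give each coordinate its own node, attached by a zero-cost arc of unit capacity. Let $f_2$ be $0$ when $x+x'=\mathbf 1$ and $+\infty$ otherwise. It is M-convex, being the indicator function of the bases of a partition matroid. Thus $F'(x):=f_1(x,\mathbf 1-x)$ is M₂-representable, and $F'\ge F_{Z,N}$.

By integrality of flow polytopes, an optimal real flow is the mean of a random integer flow with the same supplies that rounds each edge value up or down. Each edge value has variance at most $1/4$. Hence $F'\le F_{Z,N}+\sum_e1/(8g_e)$. ∎

### 2.2 Energies

Consider $m$ ports with $2m$ distinct terminals. An *energy* is a finite convex submodular function $G$ of the terminal potentials such that $G(\pi+t\mathbf 1)=G(\pi)$ for all $t$. Its *port function* is
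$$H_G(y):=\sup_\pi\{\langle y,\partial\pi\rangle-G(\pi)\}.$$
We call $Z$ *$\epsilon$-realizable* if some energy satisfies $|H_G-q|\le\epsilon$ on $[-2,2]^m$.

We construct energies using two elementary facts. A convex function of the difference of two coordinates is submodular. Taking the infimum over some of the coordinates preserves convexity and submodularity, provided the result is finite.

**Lemma 2.3.** *If $F':\{0,1\}^r\to\mathbf R$ is M₂-representable, then some energy $G$ on $r$ ports satisfies*
$$\inf\{G(\pi)\mid\partial\pi=v\}=\max_x\{\langle v,x\rangle-F'(x)\}\qquad(v\in\mathbf R^r).$$

*Proof.* Write the lift as $f_1+f_2$ with $f_1,f_2$ M-convex, and put $g_k(u):=\max_\xi\{\langle u,\xi\rangle-f_k(\xi)\}$ for $u\in\mathbf R^{2r}$. The conjugacy theorem [11, Chapter 8] says that $g_k$ is convex and submodular. Also $g_k(u+t\mathbf 1)=g_k(u)+tr$, since every vector with finite $f_k$-value has $r$ ones. The M-convex intersection theorem [11, Theorem 8.17] gives
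$$\max_\xi\{\langle w,\xi\rangle-f_1(\xi)-f_2(\xi)\}=\min_u\{g_1(u)+g_2(w-u)\}.$$
Write $\pi=(\pi_a,\pi_b)$, and define
$$G(\pi):=\inf_{\rho\in\mathbf R^r}\{g_1(\pi_a,\rho)+g_2(-\pi_b,-\rho)\}.$$
Taking $w=(v,0)$ gives the required identity. In particular $G$ is finite, and hence is an energy. ∎

### 2.3 Proof of Theorem 2.1: Merging the copies

We prove a quantitative statement, which is needed again in Section 3.

**Lemma 2.4.** *Let $\Lambda\ge m$, and let the eigenvalues of $Z$ lie in $[1/\Lambda,\Lambda]$. Let $0<\nu\le1/2$ and $N\ge\Lambda^2\nu^{-8}$. If $\operatorname{dist}(F_{Z,N})<\nu^8N^2$, then $Z$ is $O(\Lambda^5\nu^2)$-realizable, with an absolute implied constant.*

*Proof.* Put $\epsilon:=\nu^8$, $\omega:=\nu^3$, and $y_p(x):=\frac1N\sum_i(x_{p,i}-\frac12)$. After dividing by $N^2$ and adding an affine function, we have an M₂-representable $F'$ with $|F'(x)-q(y(x))|\le\epsilon$. Apply Lemma 2.3, rescale the potentials, and add a linear function of $\partial\pi$. This gives an energy $G$ on the ports $(p,i)$ with
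$$\inf\{G(\pi)\mid\partial\pi=v\}=\max_x\Big\{\frac1N\sum_{p,i}v_{p,i}\big(x_{p,i}-\tfrac12\big)-F'(x)\Big\}.\tag{2.2}$$

*Step 1: Two bounds on $G$.* By (2.2), for every $w\in\mathbf R^m$ there is $\pi$ with
$$(\partial\pi)_{p,i}=w_p\ \text{ for all }(p,i),\qquad G(\pi)\le q^*(w)+2\epsilon.\tag{2.3}$$
For an arbitrary $\pi$ with $v=\partial\pi$, let $\bar v_p:=\frac1N\sum_iv_{p,i}$ and $\operatorname{dev}_p(\pi):=\frac1N\sum_i|v_{p,i}-\bar v_p|$. Then
$$G(\pi)\ge\langle y,\bar v\rangle-q(y)+\frac18\sum_p\operatorname{dev}_p(\pi)-2\epsilon\qquad(y\in[-\tfrac14,\tfrac14]^m).\tag{2.4}$$
Indeed, let $s_{p,i}$ be $1$ if $v_{p,i}>\bar v_p$ and $0$ otherwise, and let $\bar s_p$ be its mean over $i$. Choose the $x_{p,i}$ independently with means $\frac12+y_p+\frac14(s_{p,i}-\bar s_p)$. The linear term in (2.2) has expectation $\langle y,\bar v\rangle+\frac18\sum_p\operatorname{dev}_p(\pi)$. The expectation of $F'$ is at most $q(y)+\operatorname{tr}Z/(8N)+\epsilon\le q(y)+2\epsilon$.

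Translate $G$ by the potential given by (2.3) for $w=0$. This preserves (2.3) and (2.4). Now $G\le2\epsilon$ on constant vectors, and $G\ge-2\epsilon$ everywhere.

*Step 2: Truncating and collapsing.* For a constant $\theta$, submodularity gives
$$G(\pi\wedge\theta)\le G(\pi)+4\epsilon,\qquad G(\pi\vee\theta)\le G(\pi)+4\epsilon.\tag{2.5}$$
Collapsing an interval $[s,t]$ of the real line to a point turns $\pi$ into $(\pi\wedge s)\vee(\pi-t+s)$. The meet of these two vectors is $(\pi\wedge t)-t+s$. The collapsed potential therefore has energy at most
$$G(\pi)+G(\pi\wedge s)-G(\pi\wedge t)\le G(\pi)+4\epsilon,\tag{2.6}$$
where we applied (2.5) to $\pi\wedge t$.

*Step 3: The merged energy.* For a potential $\alpha$ on $m$ ports, let $\alpha^\uparrow$ give each port $(p,i)$ the potentials of port $p$. Define the energy
$$\hat G(\alpha):=\inf_\pi\Big\{G(\pi)+\frac{2\omega}N\|\pi-\alpha^\uparrow\|_1\Big\}.$$
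Fix $y\in[-2\omega,2\omega]^m$. The penalty term is at least $\langle y,\partial\alpha-\bar v\rangle$, so (2.4) gives $H_{\hat G}(y)\le q(y)+2\epsilon$.

For the lower bound, choose $w$ with $|w_p-(Zy)_p|\le\nu\omega\le|w_p|$ for all $p$. Then $\|w\|_1=O(\Lambda^2\omega)$, $q^*(w)=O(\Lambda^2\omega^2)$, and
$$\langle y,w\rangle-q^*(w)=q(y)-q^*(w-Zy)\ge q(y)-\Lambda^2\nu^2\omega^2.\tag{2.7}$$
Take $\pi$ from (2.3). The terminals of port $(p,i)$ have potentials $c_{p,i}\pm w_p/2$ for some $c_{p,i}$. Let $\theta_p$ be a median of $c_{p,1},\dots,c_{p,N}$.

Under $\pi\wedge\theta_p$, port $(p,i)$ has voltage $\operatorname{sgn}(w_p)(|w_p|/2+k_{p,i})$, where $k_{p,i}$ is $\theta_p-c_{p,i}$ clipped to $[-|w_p|/2,|w_p|/2]$. For fixed $p$, these clipped numbers have median $0$, and a median minimizes mean absolute deviation. Thus (2.3), (2.5), and (2.4) at $y=0$ imply
$$\frac1N\sum_i\min\{|c_{p,i}-\theta_p|,|w_p|/2\}\le\operatorname{dev}_p(\pi\wedge\theta_p)\le8(q^*(w)+8\epsilon)=O(\Lambda^2\omega^2).\tag{2.8}$$

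Let $U:=\bigcup_p[\theta_p-|w_p|/2,\theta_p+|w_p|/2]$, and let $\psi(t)$ be the length of $U\cap(-\infty,t]$. Up to an additive constant, $\psi$ is a composition of two truncations and at most $m-1$ collapses. By (2.5) and (2.6), $G(\psi\circ\pi)\le q^*(w)+O(m\epsilon)$.

Set $\alpha(a_p):=\psi(\theta_p+w_p/2)$ and $\alpha(b_p):=\psi(\theta_p-w_p/2)$, so that $\partial\alpha=w$. At both terminals of $(p,i)$, the potentials $\psi\circ\pi$ and $\alpha^\uparrow$ differ by at most
$$\min\{|c_{p,i}-\theta_p|,\|w\|_1\}\le\frac{2\|w\|_1}{|w_p|}\min\{|c_{p,i}-\theta_p|,|w_p|/2\}.$$
The first factor on the right is $O(\Lambda^2/\nu)$. By (2.8), the penalty for $\psi\circ\pi$ is therefore $O(\Lambda^5\omega^3/\nu)=O(\Lambda^5\nu^2\omega^2)$. Combining this with (2.7) and $\epsilon=\nu^2\omega^2$, we obtain
$$H_{\hat G}(y)\ge\langle y,w\rangle-\hat G(\alpha)\ge q(y)-O(\Lambda^5\nu^2\omega^2).$$
Finally, the energy $\alpha\mapsto\omega^{-2}\hat G(\omega\alpha)$ has port function $y\mapsto\omega^{-2}H_{\hat G}(\omega y)$, which is within $O(\Lambda^5\nu^2)$ of $q$ on $[-2,2]^m$. ∎

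### 2.4 Proof of Theorem 2.1: Linearization

**Lemma 2.5.** *Let the eigenvalues of $Z$ be at most $\Lambda$, where $\Lambda\ge2$, and let $0<\eta\le1$. If $Z$ is $\eta^2/(8\Lambda)$-realizable, then there are an energy $G$ and a continuous map $y\mapsto\pi(y)$ on $[-1,1]^m$ with the following properties.*

- **(P0)** *$\pi(y)$ minimizes $G(\pi)-\langle y,\partial\pi\rangle$ and vanishes at $a_1$.*
- **(P1)** *$\|\partial\pi(y)-Zy\|_\infty\le\eta$.*
- **(P2)** *If $y,y'$ agree outside a nonempty set $S$ of ports, then $\pi(y')-\pi(y)$ attains its maximum and its minimum at terminals of ports in $S$.*

*Proof.* Put $\epsilon:=\eta^2/(8\Lambda)$, and let $G_0$ witness realizability. Let $G:=G_0+\zeta\sum_{j<k}(\pi(j)-\pi(k))^2$ with $\zeta>0$. As $\zeta\downarrow0$, the continuous functions $H_G$ increase to $H_{G_0}$. The latter is convex and finite on $[-2,2]^m$, hence continuous in its interior. By Dini's theorem we can fix $\zeta$ so that $|H_G-q|\le2\epsilon$ on $[-\frac32,\frac32]^m$.

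The function $\Psi_y(\pi):=G(\pi)-\langle y,\partial\pi\rangle$ is strongly convex modulo constants. So (P0) defines $\pi(y)$ uniquely and continuously. The inequality $H_G(y+t\chi_p)\ge H_G(y)+t(\partial\pi(y))_p$ gives
$$t(\partial\pi(y)-Zy)_p\le\Lambda t^2/2+4\epsilon\qquad(|t|\le\tfrac12).$$
Taking $t=\pm\eta/\Lambda$ proves (P1).

For (P2), write $\pi=\pi(y)$. Let $\pi'$ be $\pi(y')$, shifted so that the maximum of $\pi'-\pi$ over the terminals of $S$ is $0$. On these terminals, $\pi\vee\pi'=\pi$ and $\pi\wedge\pi'=\pi'$. Since $\Psi_y$ is submodular and $\Psi_{y'}-\Psi_y$ depends only on these terminals,
$$\Psi_y(\pi\vee\pi')+\Psi_{y'}(\pi\wedge\pi')\le\Psi_y(\pi)+\Psi_{y'}(\pi').$$
Hence $\pi\vee\pi'$ minimizes $\Psi_y$, and it equals $\pi$ by uniqueness. Thus $\pi'\le\pi$ everywhere. Exchanging $y$ and $y'$ proves the assertion about the minimum. ∎

*Proof of Theorem 2.1, (3)⇒(1).* By Lemma 2.4, $Z$ is $\epsilon$-realizable for every $\epsilon>0$. Apply Lemma 2.5 with $\eta=1/k$ to obtain $G_k$ and $\pi_k$. Translate them so that $\pi_k(0)=0$ and $G_k(0)=0$. Applying (P1) and (P2) one coordinate at a time gives
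$$\|\pi_k(y)-\pi_k(y')\|_\infty\le\Lambda\|y-y'\|_1+2m/k.$$
A subsequence therefore converges pointwise to a Lipschitz map $\pi$ with $\partial\pi(y)=Zy$. By Rademacher's theorem, $\pi$ has a derivative $K_0$ at some interior point $y^0$.

Let $B:=\partial^\top$, fix $\kappa>0$, and put $K:=K_0+\kappa B$. Then $B^\top K=Z+2\kappa I$. We shall find a graph Laplacian $L$ with $LK=B$.

The Moreau envelope $\rho\mapsto\min_{\pi'}\{G_k(\pi')+\|\rho-\pi'\|^2/(2\kappa)\}$ is an energy with $(1/\kappa)$-Lipschitz gradient. By (P0), its gradient at $\pi_k(y)+\kappa By$ is $By$. The Arzelà–Ascoli theorem gives a limit energy $\tilde G$, with the same Lipschitz bound, such that $\nabla\tilde G(\rho(y))=By$ for $\rho(y):=\pi(y)+\kappa By$. Next consider the energies
$$u\mapsto t^{-2}\big[\tilde G(\rho(y^0)+tu)-\tilde G(\rho(y^0))-t\langle By^0,u\rangle\big].$$
They also have $(1/\kappa)$-Lipschitz gradients. Along a sequence $t\downarrow0$ they converge to an energy whose gradient at $Ky$ is $By$ for all $y\in\mathbf R^m$.

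Convolve this energy with a smooth, compactly supported probability density. The result is a smooth energy $\bar G$ with $\nabla\bar G(Ky)=By+O(1)$, uniformly in $y$. Its Hessians have nonpositive off-diagonal entries, zero row sums, and norm at most $1/\kappa$. They are thus uniformly bounded Laplacians. Let $L_R$ be the average of $\nabla^2\bar G(Ky)$ over $y\in[0,R]^m$. Integrating in each coordinate direction gives $L_RK=B+O(1/R)$. Any limit point $L$ of $L_R$ as $R\to\infty$ satisfies $LK=B$.

It follows that $Ky$ minimizes $u^\top Lu$ subject to $\partial u=(Z+2\kappa I)y$, with minimum $y^\top(Z+2\kappa I)y$. So the conductances of $L$ satisfy (2.1) for $Z+2\kappa I$.

Now let $\kappa\downarrow0$ along a sequence on which every conductance converges in $[0,\infty]$. Let $\mathcal D$ be the dissipation for the limit conductances, with $\infty\cdot0=0$. For fixed $v$, the minimizers converge to $K_0Z^{-1}v$, so $\mathcal D(K_0Z^{-1}v)\le v^\top Z^{-1}v$. If $\partial u=v$ and $\mathcal D(u)$ is finite, then $\mathcal D(u)=\lim u^\top Lu\ge v^\top Z^{-1}v$. Thus (2.1) holds for $\mathcal D$.

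Contract the edges of infinite conductance and delete those of zero conductance. Since $Z^{-1}$ is positive definite, the two terminals of each port lie in the same component. Joining the components by a tree of additional edges preserves (2.1) and gives a network realizing $Z$. ∎

## 3 Hardness for arbitrary summands

### 3.1 Outline

We reduce from 2-colorability of a 3-uniform hypergraph $(V,\mathcal E)$, which is NP-complete [10]. There are *core ports* $C:=V\cup\{0\}$ and *probe ports* $P:=\{u^+,u^-\mid u\in V\}\cup\mathcal E$. Put $m:=|C|+|P|$. Each probe has a linear form in the core voltages:
$$\phi_{u^\pm}(v):=v_u\pm\tfrac12v_0\quad(u\in V),\qquad\phi_e(v):=\tfrac12\sum_{u\in e}v_u\quad(e\in\mathcal E).$$
Informally, the probes $u^\pm$ force one end of port $u$ to be attached to the middle of port $0$. The choice of that end is the color of $u$. The probe $e$ then asks for a voltage that is unavailable if $e$ is monochromatic.

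Let $\lambda>0$ be a sufficiently small absolute rational constant, as required by Lemma 3.2. By adding isolated vertices, we may assume that $m$ is sufficiently large in terms of $\lambda$. Put $\tau:=m^{-8}$, and define the symmetric matrix $Y$ by
$$v^\top Yv=\sum_{p\in C}v_p^2+\tau W(v),\qquad W(v):=\sum_{s\in P}\Big[\big(v_s-(1-\lambda)\phi_s(v)\big)^2+\lambda v_s^2\Big].$$
Its eigenvalues lie in $[\tau\lambda,2]$. Hence those of $Z:=Y^{-1}$ lie in $[1/\Lambda,\Lambda]$ for $\Lambda:=m^9$. The following two lemmas are proved in Sections 3.2 and 3.3.

**Lemma 3.1.** *If the hypergraph is 2-colorable, then $Z$ is realized by a network without parallel edges that has $2m+1$ nodes and conductances at least $m^{-10}$.*

**Lemma 3.2.** *If $Z$ is $m^{-10}$-realizable, then the hypergraph is 2-colorable.*

*Proof of Theorem 1.1.* Fix an integer $k\ge\max\{242,238/\varepsilon\}$. Put $N:=m^k$ and $F:=m^{-12}F_{Z,N}$. This instance is normalized and computable in polynomial time.

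If the hypergraph is 2-colorable, Lemmas 2.2 and 3.1 give $\operatorname{dist}(F)\le1$. Otherwise, apply Lemma 2.4 with $\nu=m^{-28}$, for which $\Lambda^5\nu^2=m^{-11}$ and $\Lambda^2\nu^{-8}=m^{242}$. Together with Lemma 3.2, it gives $\operatorname{dist}(F_{Z,N})\ge m^{-224}N^2$. Therefore $\operatorname{dist}(F)\ge m^{-238}r^2\ge r^{2-\varepsilon}$. ∎

### 3.2 Constructing a network from a coloring

*Proof of Lemma 3.1.* In this proof, implied constants may depend on $\lambda$. Let $\sigma:V\to\{+,-\}$ be a proper coloring. The nodes are $2m$ distinct terminals and a node $o$, whose potential we fix at $0$. Put $t_0:=1/2$. Put $t_u:=1-\lambda$ if $\sigma_u=+$, and $t_u:=\lambda$ if $\sigma_u=-$. Parametrize the potentials with port voltages $v$ by
$$\begin{aligned}
\pi(a_p)&=d_p+t_pv_p,&\pi(b_p)&=d_p-(1-t_p)v_p&&(p\in C),\\
\pi(a_s)&=c_s+v_s/2,&\pi(b_s)&=c_s-v_s/2&&(s\in P).
\end{aligned}$$
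The *tip* of $u$ is $a_u$ if $\sigma_u=+$, and $b_u$ otherwise. When $d=0$, it has potential $\sigma_u(1-\lambda)v_u$, and the terminals of port $0$ have potentials $\pm v_0/2$.

*Step 1: The probes.* For each probe $s$ we choose probability distributions $\mu_s^+,\mu_s^-$ on $o$ and the core terminals. When $d=0$, their mean potentials $\bar\pi_s^+,\bar\pi_s^-$ are to satisfy
$$\bar\pi_s^+-\bar\pi_s^-=(1-\lambda)\phi_s(v).$$

- For $s=u^\pm$, put mass $1$ of $\mu_s^{\sigma_u}$ on the tip of $u$. Put mass $1-\lambda$ of the other distribution on the terminal of port $0$ that gives the required sign.
- For $s=e\in\mathcal E$, put mass $1/2$ of $\mu_s^{\sigma_u}$ on the tip of $u$, for each $u\in e$. This is possible because each color occurs at most twice in $e$.

All remaining mass goes to $o$. Join $a_s$ to each node $j$ with conductance $2\mu_s^+(j)$, and $b_s$ to $j$ with conductance $2\mu_s^-(j)$, omitting edges of conductance zero. These edges dissipate
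$$(v_s-\bar\pi_s^++\bar\pi_s^-)^2+(2c_s-\bar\pi_s^+-\bar\pi_s^-)^2+2\operatorname{Var}_{\mu_s^+}\pi+2\operatorname{Var}_{\mu_s^-}\pi.$$
Also join every two terminals with conductance $\lambda/m$. These edges dissipate $\lambda\|v\|^2$ plus a positive semidefinite form in the midpoint potentials of the ports.

For $d=0$, the minimum of the total dissipation over $(c_s)_{s\in P}$ is consequently $W(v)+v_C^\top Rv_C$ for a positive semidefinite matrix $R$. The total conductance so far is $O(m)$, so the entries of $R$ are $O(m)$.

*Step 2: Diagonalizing $R$.* Consider each pair $\{p,p'\}$ of distinct core ports. If $R_{pp'}>0$, add an edge $a_pa_{p'}$ of conductance $R_{pp'}/(t_pt_{p'})$. If $R_{pp'}<0$, add an edge $a_pb_{p'}$ of conductance $-R_{pp'}/(t_p(1-t_{p'}))$. At $d=0$, this cancels the term in $v_pv_{p'}$.

Let $\mathcal D_1(v,d)$ be the dissipation of all edges introduced so far, minimized over $(c_s)$. It is a positive semidefinite form of norm $O(m^3)$, and
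$$\mathcal D_1(v,0)=W(v)+\sum_{p\in C}\rho_pv_p^2,\qquad0\le\rho_p=O(m^3).$$

*Step 3: The core.* Multiply all existing conductances by $\tau$. For $p\in C$, add edges $a_po$ and $b_po$ with conductances $(1-\tau\rho_p)/t_p$ and $(1-\tau\rho_p)/(1-t_p)$. These two edges dissipate
$$(1-\tau\rho_p)\Big(v_p^2+\frac{d_p^2}{t_p(1-t_p)}\Big).$$
After minimization over $(c_s)$, the total dissipation at $d=0$ is exactly $v^\top Yv$. For arbitrary $d$, it is at least
$$v^\top Yv+2\|d\|^2-O(\tau m^3)\|v\|\|d\|\ge v^\top Yv-O(m^{-10})\|v\|^2.$$
The least dissipation at voltages $v$ is therefore $v^\top(Y-X)v$ for a symmetric matrix $X$ with entries $O(m^{-10})$.

*Step 4: Exact correction.* Merge parallel edges. Every two terminals are now joined with conductance at least $\lambda m^{-9}$. For each pair $\{p,p'\}$ of distinct ports, add $X_{pp'}$ to the conductances of $a_pb_{p'}$ and $b_pa_{p'}$, and subtract it from those of $a_pa_{p'}$ and $b_pb_{p'}$. For every potential, this adds exactly $2X_{pp'}v_pv_{p'}$ to the dissipation. Also add $X_{pp}$ to the conductance of $a_pb_p$.

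The dissipation has increased by $v^\top Xv$, so the network realizes $Z$. Conductances between terminals remain at least $\lambda m^{-9}/2$, and edges at $o$ have conductance at least $2\tau\lambda$. Both bounds exceed $m^{-10}$. ∎

### 3.3 Constructing a coloring from an energy

*Proof of Lemma 3.2.* We write $\approx$, $\lesssim$, and $\gtrsim$ for relations that hold up to $O(\lambda)$ with an absolute implied constant. Every deduction below combines a bounded number of such relations, so one sufficiently small $\lambda$ works for all hypergraphs.

Apply Lemma 2.5 with $\eta=\lambda$. We use only the points $y\in Q:=[0,1]^C\times\{0\}^P$. For $v=Zy$, the probe rows of $Yv=y$ give $(1+\lambda)v_s=(1-\lambda)\phi_s(v)$. The core rows then give $v_p=y_p+O(\tau m)$. By (P1),
$$(\partial\pi(y))_p\approx y_p\quad(p\in C),\qquad(\partial\pi(y))_s\approx\phi_s(y)\quad(s\in P).$$

Let $c_p(y)$ be the midpoint potential of core port $p$ minus that of port $0$. Consider a move from $y$ to $y+\Delta$ within $Q$, where $\Delta$ has nonempty support $S$. Put
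$$\delta_p:=c_p(y+\Delta)-c_p(y),\qquad I_p:=[\delta_p-|\Delta_p|/2,\ \delta_p+|\Delta_p|/2].$$
Let $I$ be the convex hull of $\bigcup_{p\in S}I_p$. Property (P2) has two consequences.

- **(A)** Every $\delta_p$ with $p\in C$, including $\delta_0=0$, is within $O(\lambda)$ of $I$.
- **(B)** The length of $I$ satisfies $|I|\gtrsim|\phi_s(\Delta)|$ for every probe $s$.

*Step 1: The colors.* Fix $u\in V$. If only $y_u$ changes, or only $y_0$ changes, by an amount $t$, then (A) gives
$$|\delta_u|\lesssim|t|/2.\tag{3.1}$$
Next let $S=\{u,0\}$, $\Delta_u=1$, and $|\Delta_0|=\beta$. By (B) for $u^\pm$,
$$\max\{1,\ |\delta_u|+(1+\beta)/2\}=|I|\gtrsim1+\beta/2.$$
Let $\beta_0$ be a sufficiently large absolute multiple of $\lambda$. For $\beta\ge\beta_0$ the maximum cannot be $1$, and hence
$$|\delta_u|\gtrsim1/2.\tag{3.2}$$
Combining (3.1) with (3.2) for $\beta=\beta_0$ gives $|c_u(y+\chi_u)-c_u(y)|\approx1/2$ for all $y\in Q$ with $y_u=0$. By continuity, this difference has a constant sign $\sigma_u$.

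Suppose that an edge $e$ is monochromatic under $\sigma$. Statements (A) and (B) are unaffected by negating all the $c_p$. We may thus assume that $\sigma_u=+$ for $u\in e$.

*Step 2: Dependence on $y_u$ and $y_0$.* For $u\in e$, put $h_u(y):=c_u(y)-y_u/2$. If a move changes $h_u$ by $t$, then $I_u$ has endpoints $t$ and $t+\Delta_u$.

By (3.1), $h_u$ is nonincreasing in $y_u$ up to $O(\lambda)$. Its total change from $y_u=0$ to $y_u=1$ is $\approx0$. Thus $h_u$ is independent of $y_u$ up to $O(\lambda)$.

Now move $y_u$ from $0$ to $1$ while switching $y_0$ between $0$ and $1$, in either direction. By (3.1) we have $\delta_u\gtrsim0$, and then (3.2) gives $\delta_u\gtrsim1/2$. So the change of $h_u$ is $\gtrsim0$ for both directions of the switch. Hence switching $y_0$ between $0$ and $1$ changes $h_u$ by $\approx0$.

*Step 3: Dependence on another vertex.*

**Claim.** *Let $u,u'\in e$ be distinct. If $y\in Q$ and $y_0=y_{u'}=0$, then $h_u(y+\frac14\chi_{u'})\approx h_u(y)$.*

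*Proof of Claim.* Fix all coordinates other than $y_u,y_{u'},y_0$. By Step 2, for $y_0\in\{0,1\}$ we can write $h_u\approx h(y_{u'})$ and $h_{u'}\approx h'(y_u)$ with univariate functions $h,h'$. Applying (A) with $S=\{u'\}$ gives
$$0\lesssim h(t')-h(t)\lesssim t'-t\qquad(t\le t').$$
The same holds for $h'$.

Move both $y_u$ and $y_{u'}$ from $0$ to $1$. The left endpoints of $I_u$ and $I_{u'}$ are approximately $h(1)-h(0)$ and $h'(1)-h'(0)$. Since $0$ is within $O(\lambda)$ of $I$, one of them is $\approx0$. If it is the first, the claim follows from the monotonicity of $h$.

Otherwise $h'(1)\approx h'(0)$. Put $\kappa:=h(1/4)-h(0)$, so that $0\lesssim\kappa\lesssim1/4$. Move $(y_u,y_{u'},y_0)$ from $(0,\frac14,0)$ to $(1,0,1)$. Up to $O(\lambda)$,
$$I_u=[-\kappa,1-\kappa],\qquad I_{u'}=[-\tfrac14,0],\qquad I_0=[-\tfrac12,\tfrac12].$$
Thus $|I|\approx3/2-\kappa$. Statement (B) for $u^+$ gives $|I|\gtrsim3/2$, so $\kappa\approx0$. This proves the claim.

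Finally, move from $0$ to $\Delta=\frac14\sum_{u\in e}\chi_u$. By Step 2 and the claim, each $h_u$ with $u\in e$ changes by $\approx0$. All three intervals $I_u$ are then approximately $[0,1/4]$, so $|I|\approx1/4$. Since $\phi_e(\Delta)=3/8$, this contradicts (B). Hence $\sigma$ is a proper coloring. ∎

## 4 Hardness for quadratic summands

### 4.1 Paths in a tree

Let $\gamma,\gamma'$ be directed paths in a tree with nonnegative edge lengths. Their intersection is a path or is empty. We write $\langle\gamma,\gamma'\rangle$ for its length, with positive sign if the two directions agree and negative sign otherwise.

**Lemma 4.1.** *An instance is quadratic M₂-representable if and only if there are directed paths $\gamma_1,\dots,\gamma_r$ in such a tree with $J_{ij}=\langle\gamma_i,\gamma_j\rangle$ for all $i\ne j$.*

*Proof.* By [5, Lemma 2.1 and Theorem 2.3], an instance is quadratic M₂-representable exactly when, up to an affine function, it equals
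$$\frac12\sum_{X\in\mathcal L}c_X\Big(\sum_{j\in X}\xi_j\Big)^2,\qquad\xi=(x,\mathbf 1-x),$$
for a laminar family $\mathcal L$ on $[2r]$ and positive weights $c_X$. The couplings of this function are $\sum_Xc_Xe_X(i)e_X(j)$, where $e_X(i):=|X\cap\{i\}|-|X\cap\{r+i\}|$.

A weighted laminar family corresponds to a rooted tree with the elements of $[2r]$ placed at its nodes: $X$ is the set of elements below an edge of length $c_X$. Then $(e_X(i))_X$ is the signed incidence vector of the path from $r+i$ to $i$. This proves both directions. ∎

### 4.2 Proof of Theorem 1.2

Saxe [12] proved that the following problem is NP-complete. Given a graph $(V,E)$ and lengths $\ell_{uv}\in\{1,2\}$, decide whether there is an *embedding* $t:V\to\mathbf R$ with $|t_u-t_v|=\ell_{uv}$ for every edge $uv$.

Assume $E\ne\emptyset$. Put $n:=|V|$, $P:=E\cup\{\{u\}\mid u\in V\}$, $k:=|P|\ge n+1$, and $\ell_{\{u\}}:=1$. The instance $F$ has $N$ *copies* of each element of $V\cup\{0\}$ and one *probe* variable for each $s\in P$. Thus $r=(n+1)N+k\le2kN$. Its nonzero couplings are as follows.

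| Pair of variables | Coupling |
|---|---|
| two copies of $0$ | $2n$ |
| two copies of the same $u\in V$ | $2$ |
| probe $s$ and a copy of $0$ | $\ell_s$ |
| probe $s$ and a copy of $u\in s$ | $1$ |

**Lemma 4.2.** *If an embedding exists, then $\operatorname{dist}_Q(F)\le k^2$, and changing at most $k^2$ couplings makes $F$ quadratic M₂-representable.*

*Proof.* By translating each component, we may assume that all $t_u$ lie in $[0,2n-2]$. Let $\gamma_0$ be the segment $[0,2n]$, directed to the right. For each $u$, take a directed segment $\gamma_u$ of length $2$ and identify its midpoint with the point $t_u$ of $\gamma_0$. The result is a tree. Assign $\gamma_p$ to all copies of $p$.

For an edge $uv$ with $t_u<t_v$, the probe follows the first half of $\gamma_u$, then $[t_u,t_v]$, and then the second half of $\gamma_v$. The probe $\{u\}$ follows the first half of $\gamma_u$ and then $[t_u,t_u+1]$. These paths reproduce every coupling except those between two probes, where the error is at most $4$. Lemma 4.1 completes the proof, since each such error costs at most $1$ after an affine adjustment. ∎

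**Lemma 4.3.** *Let $0\le\eta<1/(4n)$. Suppose that a tree has directed paths $\gamma_p$ for $p\in V\cup\{0\}$ and $\gamma_s$ for $s\in P$. Suppose that the signed overlap of every two of them, other than two probes, is within $\eta$ of the corresponding coupling of $F$. Then an embedding exists.*

*Proof.* Regard the tree as a metric space, and identify $\gamma_0$ with an interval. The nearest-point projection of $\gamma_u$ onto $\gamma_0$ is either one point or $\gamma_u\cap\gamma_0$. It therefore has diameter at most $\eta$. Choose a point $t_u$ in it.

Let $s=uv$ be an edge, and put $K_p:=\gamma_s\cap\gamma_p$ for $p=0,u,v$. These three subintervals of $\gamma_s$ have lengths at least $1-\eta$, and their pairwise intersections have lengths at most $\eta$. None contains another, so they occur in a definite order along $\gamma_s$.

Suppose that $K_v$ is in the middle. Its part strictly between $K_u$ and $K_0$ has length at least $1-3\eta$, and each point of this part separates $\gamma_u$ from $\gamma_0$. The path $\gamma_{\{u\}}$ meets both $\gamma_u$ and $\gamma_0$, so it contains this part. This contradicts $|\langle\gamma_{\{u\}},\gamma_v\rangle|\le\eta$. By symmetry, $K_u$ is not in the middle either.

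Thus $K_0$ is in the middle, and the projections of $\gamma_u$ and $\gamma_v$ contain opposite ends of $K_0$. Hence
$$\big||t_u-t_v|-\ell_{uv}\big|\le3\eta.$$
Give the directed edge $(u,v)$ the value $\operatorname{sgn}(t_v-t_u)\ell_{uv}$. Around any simple cycle, these values sum to an integer of absolute value at most $3\eta n<1$, and hence to $0$. They are therefore the differences of a function on $V$, which is an embedding. ∎

*Proof of Theorem 1.2.* Suppose that no embedding exists. Let $F'$ be quadratic M₂-representable, with couplings $J'_{ij}$, and let $D:=\max_x|F(x)-F'(x)|$. The change of $F-F'$ caused by flipping $x_i$ from $0$ to $1$ is an affine function of the other variables, bounded by $2D$ in absolute value. Hence
$$\sum_{j\ne i}|J_{ij}-J'_{ij}|\le4D\qquad\text{for every }i.$$
Keep all probes and one independent, uniformly random copy of each element of $V\cup\{0\}$. There are at most $2k^2$ pairs of retained variables. Each pair containing a copy has expected coupling error at most $4D/N$. For some choice, all these errors are therefore at most $8k^2D/N$. Lemmas 4.1 and 4.3 imply $D\ge N/(32k^2n)$.

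Similarly, a given pair containing a copy is retained with probability at most $1/N$. If $F'$ differed from $F$ in fewer than $N$ couplings, some choice would satisfy Lemma 4.3 with $\eta=0$. So at least $N$ couplings differ.

Take $N:=(2k)^{\lceil6/\varepsilon\rceil}$, so that $r^\varepsilon\ge64k^6$. The instance $F/k^2$ is normalized. If an embedding exists, it falls under case 1 by Lemma 4.2. Otherwise,
$$\operatorname{dist}_Q(F/k^2)\ge\frac{r}{64k^6}\ge r^{1-\varepsilon}\qquad\text{and}\qquad N\ge\frac r{2k}\ge r^{1-\varepsilon},$$
so it falls under case 2. ∎

### 4.3 Proof of Theorem 1.4

The least-norm real matrix with row and column sums $z_p$ has entries $(z_p+z_{p'})/4-(z_1+\dots+z_4)/16$, and half its squared norm is (1.2). Thus (1.2) is the blow-up of the matrix realized by $K_{4,4}$, with unit conductances and sides $\{a_p\}$ and $\{b_p\}$. Lemma 2.2 gives $\operatorname{dist}(F)\le2$. The couplings are $7/16$ within a group and $-1/16$ between groups.

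**Claim.** *No four directed paths in a tree have pairwise negative overlaps.*

*Proof of Claim.* By the Helly property, four such paths have a common node. Each of the six pairs shares an edge at this node. No edge lies on three of the paths, since two of them would traverse it in the same direction. Thus there are at least twelve incidences between the paths and the edges at this node. Four paths provide at most eight. This proves the claim.

Let $F'$ be quadratic M₂-representable and within $D$ of $F$. Represent its couplings $J'_{ij}$ by paths as in Lemma 4.1, and put $\beta_{ij}:=J_{ij}-J'_{ij}$. By the claim, every choice of one variable from each group contains a pair with $|\beta_{ij}|\ge1/16$. By counting, at least $N^2$ pairs from different groups have this property.

Using edges of length zero, we may assume that the tree has maximum degree at most $3$ and that the $2r$ ends of the paths are distinct leaves. Fix a large constant $k$, and let $r\ge k$. Root the tree, and repeatedly cut off a minimal rooted subtree containing at least $2r/k$ ends. This partitions the nodes into $O(k)$ subtrees, each containing $O(r/k)$ ends. Call a pair of variables *separated* if no subtree contains an end of both paths. Only $O(r^2/k)$ pairs are not separated.

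Classify the variables by their group and by the two subtrees containing the start and the end of their path. There are $O(k^2)$ classes. Let $A,A'$ be two classes in different groups whose pairs are separated. If $\gamma_i$ runs from $s_i$ to $t_i$ and $d$ is the tree distance, then
$$2J'_{ij}=d(s_i,t_j)+d(t_i,s_j)-d(s_i,s_j)-d(t_i,t_j).$$
All paths between two disjoint subtrees pass through a common node. So on $A\times A'$, the entry $\beta_{ij}$ is a function of $i$ plus a function of $j$. It equals its row mean plus its column mean minus the overall mean, and therefore
$$\sum_{A\times A'}|\beta_{ij}|\le\sum_{i\in A}\Big|\sum_{j\in A'}\beta_{ij}\Big|+\sum_{j\in A'}\Big|\sum_{i\in A}\beta_{ij}\Big|+\Big|\sum_{A\times A'}\beta_{ij}\Big|.$$
The sum of $\beta_{ij}$ over any subrectangle is a second difference of $F-F'$, so it has absolute value at most $4D$. Splitting the rows and the columns by the signs of their sums bounds the right-hand side by $20D$.

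Summing over pairs of classes gives $N^2\le O(r^2/k)+O(k^4D)$. Since $r=4N$, a sufficiently large constant $k$ yields $D=\Omega(r^2)$. ∎
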